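# Boundedness of optimal subdomain and boundary controls for parabolic state constrained problems under Slater and thickness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical theory of parabolic optimal control with pointwise state constraints needs continuous states. Square integrable controls do not provide them when the space dimension $d$ exceeds one, or when the control acts on the boundary. We study a tracking problem for the heat equation with absorption on a bounded Lipschitz domain, with two-sided $C^2$ bounds on the state and no bounds on the control. The control acts on a subdomain, or as a Neumann datum on part of the boundary. We assume a measure density (thickness) condition on the control region, a Slater condition, and a target in $L^2\cap L^q$ with $q>1+d/2$. We prove that, for every $d$, the optimal control is bounded, the optimal state is continuous, and a measure-valued Lagrange multiplier exists. No compatibility between the bounds and the equation is needed, and the adjoint state may be unbounded. Under the same assumptions, the Lavrentiev regularization of the subdomain problem converges with order $1/2$ in every dimension. Examples show that boundedness can fail without thickness, and that a nodal finite element scheme can converge to a wrong limit without the Slater condition.

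**Mathematics Subject Classification** 49K20 · 49N60 · 49M25

## 1 Introduction

This article is concerned with the optimal control problem

$$
\min_{v\in L^2(\mathcal O)}\ J(v):=\frac12\|Sv-y_d\|_{L^2(Q)}^2+\frac\gamma2\|v\|_{L^2(\mathcal O)}^2\quad\text{subject to}\quad a\le Sv\le b\ \text{ a.e. in }Q. \tag{1}
$$

Here $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded Lipschitz domain with boundary $\Gamma$, $Q=\Omega\times(0,T)$, $\mathcal O=\omega\times(0,T)$ and $\gamma>0$. The bounds $a,b$ depend on $(x,t)$. The state $y=Sv$ satisfies $y(0)=\varphi$ and one of the following equations, in which $\nu>0$, $a_0,f\in L^\infty(Q)$ and $a_0\geq0$.

*Case I (subdomain control).* The set $\omega\subset\Omega$ is open and nonempty, and

$$
\partial_ty-\nu\nabla^2y+a_0y=f+v\chi_{\mathcal O}\ \text{ in }Q,\qquad y=0\ \text{ on }\Gamma\times(0,T). \tag{2}
$$

*Case II (boundary control).* The set $\omega\subset\Gamma$ is relatively open and nonempty, and

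$$
\partial_ty-\nu\nabla^2y+a_0y=f\ \text{ in }Q,\qquad \nu\,\partial_ny=v\chi_{\mathcal O}\ \text{ on }\Gamma\times(0,T). \tag{3}
$$

A Lagrange multiplier for (1) is usually obtained from a Slater condition in $C(\overline Q)$; see [5,20]. Controls in $L^r(\mathcal O)$ give continuous states if $r>1+d/2$ in Case I, and if $r>d+1$ in Case II. The natural exponent $r=2$ therefore suffices only in Case I with $d=1$. Glowinski, Song and Yuan [11] single out this dimension restriction as a principal difficulty of the subject. They point out that it confines the convergence theory of Neitzel and Tröltzsch [17] for the Lavrentiev regularization to $d=1$.

One way around the difficulty is to add bounds on the control, as in [5,12]. A second way is to do without continuity. Schiela [19] derived multipliers for states of low regularity under a density condition. In [11], the alternating direction method of multipliers is shown to converge, for Case I with constant bounds, without any assumption on the multiplier. Neither approach decides whether the optimal control is bounded.

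A third way is to show that the optimum is more regular than its competitors. This idea goes back to the work of Frehse [10] and of Caffarelli and Friedman [4] on the biharmonic obstacle problem. Casas, Mateos and Vexler [6] proved that the adjoint state is bounded for elliptic problems controlled on the whole domain. The closest parabolic work is that of Christof and Vexler [7]. They obtain improved regularity of adjoint states and multipliers for distributed control in any dimension. They need no Slater point, but they assume a compatibility condition between the bound and the differential operator.

When the control acts everywhere, a contact between the state and a bound gives information on the adjoint state at the contact point itself. In problem (1), contact may occur where there is no control. The multiplier can then contain Dirac masses, and the adjoint state is unbounded (Example 1). Such contact points might approach $\mathcal O$. Moreover, until the state is known to be continuous, upper and lower contact points might accumulate at the same place.

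Our main goal is to prove that the optimal control is nevertheless bounded, in both cases and for every $d$ (Theorem 1). We assume that $\omega$ is thick, that $a,b$ are of class $C^2$, that $y_d\in L^2\cap L^q$ with $q>1+d/2$, and that there is a bounded Slater control. To our knowledge, this has not been proved for subdomain or boundary control with general bounds imposed up to the control region.

The proof has three stages. A localized Slater direction bounds the multiplier near $\mathcal O$ at the scale invariant rate. Kato's inequality turns this into a better than scale invariant bound on the control, which separates the two contact sets. Harnack's inequality then carries information from the contact points to the control region. The last stage develops the potential theoretic idea of [4,6].

Section 2 contains the assumptions and an auxiliary problem. The main theorem is proved in Sect. 3. In Sect. 4 we derive error estimates for regularizations and discretizations of (1). Two examples are given in Sect. 5, and Sect. 6 concludes.

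## 2 An auxiliary problem with bounded controls

### 2.1 Notation and assumptions

For $z=(x,t)$ we put $|z|=\max\{|x|,|t|^{1/2}\}$. Space-time distances refer to this metric, and $Q_r(z)=\{z'\in\overline Q:|z'-z|<r\}$. We write $\|\cdot\|$ for $L^2$ norms and $w_\pm=\max\{\pm w,0\}$.

To treat both cases together, we define an exponent $\alpha$ and a measure $\sigma$ on $\overline Q$ by

$$
\alpha=2,\quad d\sigma=dx\,dt\quad\text{(Case I)};\qquad \alpha=1,\quad d\sigma=dx\,dt+d\Gamma\,dt\quad\text{(Case II)}.
$$

Then $\sigma(Q_r(z))\le Cr^{d+\alpha}$. The equation $Lw=g$ means

$$
\int_0^T\langle\partial_tw,\psi\rangle\,dt+\iint_Q(\nu\nabla w\cdot\nabla\psi+a_0w\psi)\,dx\,dt=\int g\psi\,d\sigma,
$$

for $\psi\in L^2(0,T;H_0^1(\Omega))$ in Case I and $\psi\in L^2(0,T;H^1(\Omega))$ in Case II. In Case II, the values of $g$ on $\Gamma$ are thus Neumann data.

We make the following assumptions.

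**(H1)** The set $\omega$ is *thick*: with $|\cdot|$ denoting volume in Case I and surface measure in Case II,

$$
|\omega\cap B_r(x)|\ge c\,r^{d-2+\alpha}\qquad\text{for all }x\in\overline\omega,\ 0<r\le1. \tag{4}
$$

**(H2)** The bounds $a,b$ are restrictions of $C^2$ functions on $\mathbb R^{d+1}$. Moreover, $y_d\in L^2(Q)\cap L^q(Q)$ for some $q>1+d/2$, and $\varphi\in C(\overline\Omega)$, with $\varphi|_\Gamma=0$ in Case I.

**(H3)** There are $\hat u\in L^\infty(\mathcal O)$ and $\delta>0$ such that $\hat y=S\hat u$ satisfies $a+\delta\le\hat y\le b-\delta$ on $\overline Q$.

Every Lipschitz subdomain satisfies (H1), and so does $\omega=\Gamma$. The test problems of [11] satisfy all three assumptions, with $\hat u=0$.

### 2.2 Linear estimates

We use the weak maximum principle and three classical facts. Their interior versions are in [1,2,15]. The versions at $\Gamma$ follow by bi-Lipschitz flattening and odd or even reflection; see also [8,13].

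**(P1)** The Green function $G(z,z')\geq0$ of $L$ vanishes for $t\le t'$, is continuous on $\overline Q\times\overline Q$ off the diagonal, and satisfies the Chapman–Kolmogorov identity and

$$
G(z,z')\le C(t-t')^{-d/2}e^{-c|x-x'|^2/(t-t')}. \tag{5}
$$

One has $G(z,z')\ge cr^{-d}$ if $|x-x'|\le2r$, $r^2\le t-t'\le4r^2$ and, in Case I, $\operatorname{dist}(x,\Gamma)\ge4r$.

Let $X=\mathbb R^d$ in Case I and $X=\overline\Omega$ in Case II. The heat kernel $H(x,x',t)$ of $\nu\nabla^2$ on $X$, with the Neumann condition in Case II, has upper and lower bounds of the form (5) on bounded time intervals.

**(P2)** Let $w$ have zero initial values, and zero boundary values in Case I. Suppose that $Lw$ is the functional $\psi\mapsto\iint_Q(g_0\psi+\mathbf g\cdot\nabla\psi)+\iint_{\Gamma\times(0,T)}g_1\psi$. For some $\kappa\in(0,1)$, all concentric cylinders with $r\le1$ satisfy

$$
\sup_{Q_r}|w|+r^\kappa[w]_{\kappa,Q_r}\le C\big(r^{-(d+2)/2}\|w\|_{L^2(Q_{2r})}+r^2\|g_0\|_\infty+r\|\mathbf g\|_\infty+r\|g_1\|_\infty\big),
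$$

where $[\cdot]_\kappa$ is the Hölder seminorm.

For a function $g$ and a finite measure $\mu$ on $\overline Q$, we set

$$
\mathcal Gg(z)=\int G(z,z')g(z')\,d\sigma(z'),\qquad P_\mu(z')=\int G(z,z')\,d\mu(z).
$$

**(P3)** (Harnack's inequality for the adjoint equation.) There is $\vartheta_0\in(0,1)$ with the following property. Let $(x,t)\in\overline Q$, $r\le1$, $4r^2<t$ and, in Case I, $\operatorname{dist}(x,\Gamma)\ge r$. If $\mu\ge0$ does not charge $B_r(x)\times(-\infty,t+r^2)$, then

$$
P_\mu(x,t)\le CP_\mu(x',t')\quad\text{for }x'\in\overline\Omega\cap B_{\vartheta_0r}(x),\quad t-3r^2<t'<t-2r^2.
$$

From (5) and the maximum principle we obtain

$$
G(z,z')\le C|z-z'|^{-d},\qquad\int_\Omega G(z,z')\,dx'\le1,\qquad\int_{\{t-t'<\lambda^2\}}G(z,z')\,d\sigma(z')\le C\lambda^\alpha. \tag{6}
$$

Furthermore, $Sv=S(0)+\mathcal G(v\chi_{\mathcal O})$, and $S$ maps $L^\infty(\mathcal O)$ continuously into $C(\overline Q)$. For bounded $g$, Fubini's theorem gives

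$$
\int\mathcal Gg\,d\mu=\int gP_\mu\,d\sigma. \tag{7}
$$

By (P1) and (6), the map $z\mapsto G(z,\cdot)$ is continuous into $L^1(\sigma)$. Hence weak-$*$ convergence of measures implies convergence of their potentials in $L^1(\sigma)$.

### 2.3 The auxiliary problem

We add the constraint $|v|\le k$ to (1), with $k\ge\|\hat u\|_\infty$ large. Until Theorem 1, $u$ denotes the unique solution of this problem and $y=Su$. *All constants are independent of $k$.*

The contact sets $F_a=\{y=a\}$ and $F_b=\{y=b\}$ are compact and disjoint. By (H3), the multiplier rule for convex problems [20, Chap. 6] yields finite measures $\mu_a,\mu_b\ge0$, supported on $F_a$ and $F_b$ respectively, such that

$$
u=\max\{-k,\min\{k,-p/\gamma\}\}\ \text{ a.e. on }\mathcal O,\qquad p=p_0+P_b-P_a. \tag{8}
$$

Here $P_a$, $P_b$ and $p_0$ are the potentials of $\mu_a$, $\mu_b$ and $(y-y_d)\,dx\,dt$. We put $\mu=\mu_b-\mu_a$. It follows from (8) that, on $\mathcal O$,

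$$
-pu=|p||u|,\qquad\gamma|u|\le|p|,\qquad|p|\le\gamma m+\frac{|p||u|}m\quad(0<m\le k). \tag{9}
$$

Since $a\le y\le b$ and $q>1+d/2$, Hölder's inequality and (5) bound $p_0$ uniformly. The inequality $J(u)\le J(\hat u)$ bounds $\|u\|$.

Let $U=u-\hat u$ and $Y=y-\hat y=\mathcal G(U\chi_{\mathcal O})$. Then $Y\ge\delta$ on $F_b$ and $Y\le-\delta$ on $F_a$. By (7) and (9),

$$
\delta|\mu|(\overline Q)+\int_{\mathcal O}|p||u|\,d\sigma\le C\int_{\mathcal O}(1+|p|)\,d\sigma.
$$

Taking $m=2C$ in (9), we conclude that

$$
\|Y\|_\infty+\|p_0\|_\infty+\|u\|+|\mu|(\overline Q)+\int_{\mathcal O}|p||u|\,d\sigma\le C. \tag{10}
$$

Finally, the slack $s=b-y\ge0$ satisfies $Ls=g_b-u\chi_{\mathcal O}$, where $g_b$ is bounded and depends only on the data. The maximum principle gives, for $0\le t_1<t$,

$$
s(z)\ge\int_\Omega G(z,(x',t_1))\,s(x',t_1)\,dx'+\mathcal G\big((g_b-u\chi_{\mathcal O})\chi_{\{t'>t_1\}}\big)(z). \tag{11}
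$$

Reversing all signs exchanges the two bounds. Each argument given below for $b$ therefore has a counterpart for $a$.

## 3 Boundedness of the optimal control

In this section we show that the added constraint is inactive for large $k$.

### 3.1 Preliminaries

The first lemma says that strong absorption on a thick set makes subsolutions small near that set. In its statement, the absorption acts on $\omega\times\mathbb R$, as a volume term in Case I and as a boundary term in Case II.

**Lemma 1** *Let $x\in\overline\omega$, $t\in\mathbb R$, $V>0$, $0<\rho\le1$ and $Z_\ell=(B_\ell(x)\cap X)\times(t-\ell^2,t]$. Let $v$ be continuous, with $0\le v\le1$, and let it satisfy weakly*

$$
\partial_tv-\nu\nabla^2v+Vv\chi_\omega\le0\quad\text{in }Z_\rho.
$$

*After decreasing $\kappa$ if necessary, $v\le C(\lambda/\rho)^\kappa$ on $Z_\lambda$ whenever $V^{-1/\alpha}\le\lambda\le\rho$.*

*Proof* Let $V^{-1/\alpha}\le\ell\le\rho/A$, where $A\ge4$ is fixed below. Let $g$ be the potential, with kernel $H$, of the density $\ell^{-\alpha}$ on $(\omega\cap B_\ell(x))\times(t-3\ell^2,t-2\ell^2)$. The Gaussian bounds and (4) give constants $C_1\ge1$ and $c_1>0$ such that

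$$
g\le C_1,\qquad g\ge c_1\ \text{ on }Z_\ell,\qquad g(x',t')\le CA^{-d}\ \text{ if }|x'-x|\ge A\ell/2.
$$

Fix $A$ with $CA^{-d}\le c_1/2$, and put $\bar v=1-(g-c_1/2)/(2C_1)$.

Since $\bar v\ge1/2$ and $V\ge\ell^{-\alpha}$, the function $\bar v$ is a supersolution. It is at least $1$ near the bottom of $Z_{A\ell}$ and near $|x'-x|=A\ell$. By comparison,

$$
\sup_{Z_\ell}v\le\Big(1-\frac{c_1}{4C_1}\Big)\sup_{Z_{A\ell}}v.
$$

Iterating this inequality proves the lemma. □

The second lemma is a form of Kato's inequality.

**Lemma 2** *Let $0\le\mu_1\le\mu_b$, $c_0>0$ and $\pi=(P_{\mu_1}-P_a-c_0)_+$. Then, with $C$ independent of $\mu_1$ and $c_0$,*

$$
-\int_{\mathcal O}u\pi\,d\sigma\le C\int\pi\,d\sigma. \tag{12}
$$

*Proof* Approximate $\mu_1$ and $\mu_a$ weakly-$*$ by nonnegative densities $m_1,m_a\in L^\infty(Q)$. The potential $\Pi$ of $(m_1-m_a)\,dx\,dt$ is a bounded weak solution of the adjoint equation, with $\Pi(T)=0$.

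Let $h$ be smooth and convex, with $h=0$ on $(-\infty,c_0]$ and $0\le h'\le1$. Test the equation of $s$ with $h(\Pi)$, test the equation of $\Pi$ with $sh'(\Pi)$, and subtract. The terms containing $\nabla s\cdot\nabla\Pi$ cancel, and we obtain

$$
\begin{aligned}
\int(g_b-u\chi_{\mathcal O})h(\Pi)\,d\sigma={}&\iint_Q(m_1-m_a)sh'(\Pi)-\int_\Omega s(0)h(\Pi(0))\\
&-\nu\iint_Qsh''(\Pi)|\nabla\Pi|^2+\iint_Qa_0s\big(h(\Pi)-\Pi h'(\Pi)\big).
\end{aligned}
$$

By convexity, $h(\Pi)-\Pi h'(\Pi)\le h(0)=0$. The right-hand side is thus at most $\iint_Qm_1s$.

Let $h$ tend uniformly to $(\cdot-c_0)_+$, and then pass to the limit in $m_1,m_a$. The potentials converge in $L^1(\sigma)$, and $\iint_Qm_1s\to\int s\,d\mu_1=0$. This gives (12) with $C=\|g_b\|_\infty$. □

### 3.2 Growth of the multiplier near the control region

We obtained (10) by testing the multiplier with $Y$. To localize this estimate, we cannot simply multiply $Y$ by a cutoff, because the product is not generated by a control supported in $\mathcal O$. The next lemma provides a substitute.

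**Lemma 3** *There are $\vartheta\in(0,1)$, $\Lambda_0\geq4$ and $C$ such that, for each $\Lambda\ge\Lambda_0$, the following holds with some $K=K(\Lambda)\ge1$. Let $z_*\in\overline{\mathcal O}$ and $0<r\le\Lambda^{-1-d/\alpha}$, and center all cylinders at $z_*$. There are functions $\eta$ and $g$ with*

$$
\chi_{Q_r}\le\eta\le\chi_{Q_{2r}},\qquad|g|\le Kr^{-\alpha}\chi_{Q_{\Lambda r}},
$$

*such that $w=\mathcal G((\eta U+g)\chi_{\mathcal O})$ satisfies*

$$
w\ge\delta/2\ \text{ on }F_b\cap Q_{\vartheta r},\qquad w(z)\ge-C\big(\Lambda+|z-z_*|/r\big)^{-d}\ \text{ on }F_b. \tag{13}
$$

*The function $-w$ satisfies the same inequalities with $F_a$ in place of $F_b$.*

*Proof* In this proof, constants $C$ do not depend on $\Lambda$. Let $\eta$ be a smooth cutoff as in the statement, with $|\nabla\eta|^2+|\nabla^2\eta|+|\partial_t\eta|\le Cr^{-2}$. Put $t_1=\max\{0,t_*-4r^2\}$. The functions $\zeta_0$, $\xi$ and $w$ below vanish for $t\le t_1$.

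*Step 1: the cutoff error.* Let $\zeta_0=\mathcal G(\eta U\chi_{\mathcal O})-\eta Y$. An integration by parts gives

$$
\langle L\zeta_0,\psi\rangle=-\iint_QY(\partial_t\eta+\nu\nabla^2\eta)\psi-2\nu\iint_QY\nabla\eta\cdot\nabla\psi+\nu\iint_{\Gamma\times(0,T)}Y\psi\,\partial_n\eta.
$$

No derivative of $Y$ occurs here. The three coefficients are supported in $Q_{2r}$, and by (10) they are bounded by $Cr^{-2}$, $Cr^{-1}$ and $Cr^{-1}$. The energy estimate, together with the trace inequality at scale $r$, gives $\sup_t\|\zeta_0(t)\|_{L^2(\Omega)}^2\le Cr^d$. Then (P2) yields

$$
|\zeta_0|\le C,\qquad|\zeta_0(z)-\zeta_0(z')|\le C(|z-z'|/r)^\kappa. \tag{14}
$$

For $t\ge t_1$, let $\Psi(x,t)=r^dH(x,x_*,t-t_*+5r^2)$. This is a positive supersolution for $L$, and

$$
\Psi\ge c\ \text{ on }Q_{2r},\qquad\Psi(z)\le C(1+|z-z_*|/r)^{-d}.
$$

As $L\zeta_0=0$ outside $Q_{2r}$, the maximum principle gives $|\zeta_0|\le C\Psi$.

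*Step 2: correction by a feedback control.* Put $V=\Lambda^{2\alpha d/\kappa}r^{-\alpha}$. Let $\xi$ solve

$$
L\xi=V(\zeta_0-\xi)\chi_{\mathcal O\cap Q_{\Lambda r}},
$$

with $\xi(0)=0$, and with zero boundary values in Case I. Comparison gives $|\xi|\le C\Psi$, independently of $V$.

Define $\zeta=\zeta_0-\xi$ and $g=-V\zeta\chi_{Q_{\Lambda r}}$. Then $g$ has the required bound, and

$$
w=\eta Y+\zeta,\qquad|w(z)|+|\zeta(z)|\le C(1+|z-z_*|/r)^{-d}. \tag{15}
$$

*Step 3: the remaining error is small near $\omega$.* We claim that

$$
|\zeta(x',t)|\le C\big(\operatorname{dist}(x',\omega)/r\big)^{\kappa/2}+C\Lambda^{-d}\qquad\text{for }(x',t)\in Q_{\Lambda r/2}. \tag{16}
$$

Let $\lambda=\operatorname{dist}(x',\omega)+V^{-1/\alpha}$. By the choice of $V$, it suffices to prove $|\zeta(x',t)|\le C(\lambda/r)^{\kappa/2}$. By (15) we may assume $\lambda\le r$.

Let $x\in\overline\omega$ be nearest to $x'$, let $\rho=\sqrt{\lambda r}$, and let $Z_\rho$ be the cylinder of Lemma 1 at $(x,t)$. Then $Z_\rho\cap\overline Q\subset Q_{\Lambda r}$. With $c_0=\sup_{Z_\rho\cap\overline Q}\zeta_0$, consider

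$$
v(\cdot,t')=\big(\xi(\cdot,t')-c_0-\|a_0\xi\|_\infty(t'-t+\rho^2)\big)_+.
$$

This is a bounded subsolution as in Lemma 1. If $Z_\rho$ meets $\{t'=0\}$, or meets $\Gamma\times[0,T]$ in Case I, then $c_0\ge0$. In that event $v$ vanishes there, and its extension by zero remains a subsolution.

Lemma 1 and (14) now give

$$
(\xi-\zeta_0)(x',t)\le C\big((\lambda/\rho)^\kappa+(\rho/r)^\kappa+\rho^2\big)\le C(\lambda/r)^{\kappa/2}.
$$

The opposite inequality follows in the same way, which proves (16).

On $Q_{\vartheta r}$ we have $\eta=1$ and $|\zeta|\le C(\vartheta^{\kappa/2}+\Lambda^{-d})$. We fix $\vartheta$ and $\Lambda_0$ so that this bound is at most $\delta/2$. The first inequality of (13) follows.

*Step 4: contact points away from $\omega$.* By (15) and (16), $|\zeta|\le C_2\Lambda^{-d}$ on all of $\mathcal O$. Also $\eta Y\ge-s$, because $s\ge0$ and $s=b-\hat y-Y\ge-Y$. Hence the function

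$$
W=w+s+C_2\Lambda^{-d}+\mathcal G\big(|g_b|\chi_{\{t>t_1\}}\big)
$$

is nonnegative on $\mathcal O$. It is also nonnegative at $t=t_1$ and, in Case I, on $\Gamma$.

For $t>t_1$, $LW$ is the sum of a nonnegative term and a term carried by $\mathcal O$. Testing with $W_-$, which vanishes on $\mathcal O$, shows that $W\ge0$. Since $s=0$ on $F_b$, (6) and the restriction on $r$ give

$$
w\ge-C\Lambda^{-d}-C(\Lambda r)^\alpha\ge-C\Lambda^{-d}\quad\text{on }F_b\cap Q_{\Lambda r}.
$$

Outside $Q_{\Lambda r}$, the second inequality of (13) follows from (15). For $F_a$, repeat the argument with $-w$ and $y-a$. □

**Lemma 4** *Let $R_0=2(1+\operatorname{diam}Q)$. There are constants $C$ and $C_*$ such that, with $r_k=C_*k^{-1/\alpha}$,*

$$
|\mu|(Q_R(z_*))\le CR^{d-\alpha}\qquad\text{for all }z_*\in\overline{\mathcal O},\ r_k\le R\le R_0. \tag{17}
$$

*Proof* For $d\le\alpha$ this follows from (10), so let $d>\alpha$. With $\Lambda$ still to be chosen, set $r_k=(K\Lambda^d/k)^{1/\alpha}$ and

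$$
M(R)=|\mu|(Q_R)+\int_{\mathcal O\cap Q_R}|p||u|\,d\sigma,\qquad N=\sup_{R\ge r_k}R^{\alpha-d}M(R)<\infty.
$$

Let $r_k\le r\le r_0:=\Lambda^{-1-d/\alpha}$, and take $w$ from Lemma 3. By (7),

$$
\int w\,d\mu=\int_{\mathcal O}(p-p_0)(\eta U+g)\,d\sigma.
$$

We apply (9) with $m=K\Lambda^dr^{-\alpha}\le k$ and obtain

$$
\begin{aligned}
\int w\,d\mu+\int_{\mathcal O}\eta|p||u|\,d\sigma&\le CKr^{-\alpha}\int_{\mathcal O\cap Q_{\Lambda r}}(1+|p|)\,d\sigma\\
&\le C(\Lambda)r^{d-\alpha}+C\Lambda^{-d}M(\Lambda r).
\end{aligned}
$$

On the other hand, (13) gives

$$
\int w\,d\mu\ge\frac\delta2|\mu|(Q_{\vartheta r})-C\sum_{j\ge0}(2^j\Lambda)^{-d}M(2^j\Lambda r).
$$

Combining the two estimates and using the definition of $N$, we get

$$
M(\vartheta r)\le\big(C\Lambda^{-\alpha}N+C(\Lambda)\big)r^{d-\alpha}.
$$

Neither the first constant $C$ nor $\vartheta$ depends on $\Lambda$. We can therefore fix $\Lambda$ so that $C\Lambda^{-\alpha}\le\vartheta^{d-\alpha}/2$.

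Then $R^{\alpha-d}M(R)\le N/2+C$ for $r_k\le R\le\vartheta r_0$. For $R\ge\vartheta r_0$, the same bound follows from (10). Thus $N\le N/2+C$, which proves (17). □

### 3.3 Separation of the contact sets

The exponent in (17) is the one that corresponds to a state oscillating between $a$ and $b$ at every scale. We now exclude such oscillation.

**Lemma 5** *There is $\rho\in(0,1)$, independent of $k$, such that $F_a$ and $F_b$ are at distance at least $2\rho$ from each other, from $\{t=0\}$ and, in Case I, from $\Gamma\times[0,T]$.*

*Proof* We first show that, for cylinders centered at any point of $\overline{\mathcal O}$,

$$
\int_{\mathcal O\cap Q_r}u^2\,d\sigma\le C\big(R^d+r^{d+\alpha}R^{-2\alpha}\big),\qquad0<2r\le R\le1. \tag{18}
$$

If $R<r_k$, then $|u|\le k\le CR^{-\alpha}$, and (18) is immediate.

Let $R\ge r_k$, and let $\mu_1$ be the restriction of $\mu_b$ to $Q_R$. By (6), (17) and a dyadic decomposition,

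$$
P_{\mu_1}\le C_3R^{-\alpha}\ \text{ outside }Q_{2R},\qquad0\le P_b-P_{\mu_1}\le C_3R^{-\alpha}\ \text{ a.e. on }Q_{R/2}.
$$

We may assume $C_3\ge\|p_0\|_\infty$. Apply Lemma 2 with $c_0=C_3R^{-\alpha}$.

The function $\pi$ vanishes outside $Q_{2R}$, and $\pi\le P_{\mu_1}$. Where $\pi>0$, we have $p>0$ and hence $-u=u_-$. Thus (12), (6) and (17) give

$$
\int_{\mathcal O}u_-\pi\,d\sigma\le C\int_{Q_{2R}}P_{\mu_1}\,d\sigma\le CR^\alpha\mu_1(\overline Q)\le CR^d.
$$

On $\mathcal O\cap Q_{R/2}$ we have $\gamma u_-\le p_+\le\pi+CR^{-\alpha}$, and therefore $\frac\gamma2u_-^2\le u_-\pi+CR^{-2\alpha}$. This proves (18) for $u_-$. The estimate for $u_+$ is symmetric.

For small $r$, choose $R=r^{(d+\alpha)/(d+2\alpha)}$ in (18). The Cauchy–Schwarz inequality then yields

$$
\int_{\mathcal O\cap Q_r(z)}|u|\,d\sigma\le Cr^{d+\kappa_1},\qquad\kappa_1=\frac{\alpha^2}{d+2\alpha}>0.
$$

Doubling the radius extends this bound to all centers $z\in\overline Q$. Summing over dyadic radii and using (6), we obtain, for small $\lambda$,

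$$
\int_{\mathcal O\cap Q_\lambda(z)}G(z,z')|u(z')|\,d\sigma(z')\le C\lambda^{\kappa_1}.
$$

On $\{|z-z'|\ge\lambda/2\}$ the kernel $G$ is uniformly continuous, and $\|u\|\le C$. Hence $y=S(0)+\mathcal G(u\chi_{\mathcal O})$ has a modulus of continuity independent of $k$.

Finally, $b-a\ge2\delta$, and $y=\hat y$ at $t=0$ and, in Case I, on $\Gamma$. The lemma follows from (H3). □

### 3.4 The main result

**Lemma 6** *For all large $k$, one has $P_a+P_b\le C$ on $\overline{\mathcal O}$.*

*Proof* On the $\rho$-neighborhood of $F_b$, Lemma 5, (6) and (10) give $P_a\le C$. There $p\ge-C$, and so $u_+\le C$.

Let $z=(x,t)\in\overline{\mathcal O}$. If $\operatorname{dist}(z,F_b)\ge\rho/8$, then $P_b(z)\le C$ by (6) and (10). Otherwise, choose $0<r\le\rho/8$ and $z_0=(x_0,t_0)\in F_b$ with $|z-z_0|\le r$.

We apply (11) at $z_0$ with $t_1=t_0-4r^2$. Since $s(z_0)=0$ and $s\ge0$,

$$
\int_{\mathcal O\cap\{t'>t_1\}}G(z_0,z')u_-\,d\sigma\le\int_{\{t'>t_1\}}G(z_0,z')\big(|g_b|+u_+\chi_{\mathcal O}\big)\,d\sigma\le Cr^\alpha.
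$$

For the last inequality we used (6) on $Q_\rho(z_0)$, where $u_+\le C$. Outside that cylinder we used (10) and the bound $G(z_0,z')\le Cr^2$, which follows from (5).

Now let

$$
E=(\omega\cap B_{\vartheta_0r}(x))\times(t-3r^2,t-2r^2).
$$

By (P1), $G(z_0,\cdot)\ge cr^{-d}$ on $E$. By (4), $\sigma(E)\ge cr^{d+\alpha}$. The mean of $u_-$ over $E$ is therefore at most a constant $C_4$.

If $k>C_4$, (8) implies $p\le\gamma C_4$ on a subset of $E$ of positive measure. As $p_0$ and $P_a$ are bounded on $E$, we obtain $\inf_EP_b\le C$.

Let $\mu'$ be the restriction of $\mu_b$ to $\{t'>t\}\setminus Q_r(z)$. By (P3),

$$
P_{\mu'}(z)\le C\inf_EP_{\mu'}\le C\inf_EP_b\le C.
$$

If $z\notin F_b$, take $r=\operatorname{dist}(z,F_b)$, so that $P_{\mu'}(z)=P_b(z)$. If $z\in F_b$, let $r\downarrow0$ and use monotone convergence. In both cases $P_b(z)\le C$. The bound for $P_a$ is symmetric. □

By Lemma 6 and (8), we can fix $k$ so large that

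$$
\|u\|_\infty<k,\qquad\gamma u+p=0\ \text{ a.e. on }\mathcal O. \tag{19}
$$

It remains to compare $u$ with unbounded controls, whose states need not be continuous. For $v\in L^2(\mathcal O)$, we denote the constraint violation by

$$
e(v)=(Sv-b)_++(a-Sv)_+.
$$

**Lemma 7** *For all $v\in L^2(\mathcal O)$ and $0<\lambda\le\rho$,*

$$
\frac\gamma4\|v-u\|^2\le J(v)-J(u)+C\lambda^\alpha+C\min\big\{\|e(v)\|_\infty,\ \lambda^{-(d+2)/2}\|e(v)\|\big\}.
$$

*Proof* Expanding $J$ and using (19), we get

$$
J(v)-J(u)\ge\frac\gamma2\|v-u\|^2-\int_{\mathcal O}(P_b-P_a)(v-u)\,d\sigma. \tag{20}
$$

For $z\in F_b$ and $w\in L^2(Q)$, define

$$
A_\lambda w(z)=\lambda^{-2}\int_{t-2\lambda^2}^{t-\lambda^2}\int_\Omega G(z,z')w(z')\,dx'\,dt'.
$$

The Chapman–Kolmogorov identity and Fubini's theorem, which applies by Lemma 6, give

$$
\int_{\mathcal O}P_b(v-u)\,d\sigma=\int A_\lambda(Sv-y)\,d\mu_b+\int_{\mathcal O}P^\lambda(v-u)\,d\sigma, \tag{21}
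$$

where

$$
P^\lambda(z')=\int G(z,z')\min\Big\{1,\Big(2-\frac{t-t'}{\lambda^2}\Big)_+\Big\}\,d\mu_b(z).
$$

We have $0\le P^\lambda\le P_b\le C$ on $\mathcal O$, and $\int P^\lambda\,d\sigma\le C\lambda^\alpha$ by (6). The last term of (21) is thus at most $C\lambda^{\alpha/2}\|v-u\|$.

Next, $Sv-y\le s+e(v)$. Since $u$ is bounded, (11) and (6) give $A_\lambda s\le C\lambda^\alpha$ on $F_b$. By (5) and (6),

$$
A_\lambda e(v)\le C\min\big\{\|e(v)\|_\infty,\ \lambda^{-(d+2)/2}\|e(v)\|\big\}.
$$

We estimate $-\int_{\mathcal O}P_a(v-u)\,d\sigma$ in the same way, insert both bounds into (20), and apply Young's inequality. □

**Theorem 1** *Let $d\ge1$, and assume (H1)–(H3) in Case I or Case II. The unique solution $u$ of (1) has the following properties.*

1. *One has $u\in L^\infty(\mathcal O)$ and $y=Su\in C(\overline Q)$. Moreover, $u$ is the restriction (Case I) or the trace (Case II) on $\mathcal O$ of a function in $L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$.*

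2. *There are finite Borel measures $\mu_a,\mu_b\ge0$, supported on $\{y=a\}$ and $\{y=b\}$ respectively, such that $\gamma u+p=0$ a.e. on $\mathcal O$. Here the adjoint state $p$ is the potential of $(y-y_d)\,dx\,dt+\mu_b-\mu_a$.*

3. *With $\theta=2\alpha/(d+2+2\alpha)$, every $v\in L^2(\mathcal O)$ satisfies*

$$
\frac\gamma4\|v-u\|^2\le J(v)-J(u)+C\min\big\{\|e(v)\|_\infty,\ \|e(v)\|^\theta+\|e(v)\|\big\}. \tag{22}
$$

*Proof* Let $u$ be the control in (19). Letting $\lambda\to0$ in Lemma 7 gives the first bound in (22). In particular, $J(v)\ge J(u)$ whenever $e(v)=0$, so $u$ solves (1). For $e(v)\neq0$, the second bound follows by taking $\lambda=\min\{\rho,\|e(v)\|^{2/(d+2+2\alpha)}\}$.

Only the $H^1$ regularity remains to be proved. We use the truncation estimate of [3]. Let $M$ bound $P_a$ and $P_b$ on $\mathcal O$. Approximate $\mu_b$ weakly-$*$ by nonnegative bounded densities of the same mass, with potentials $P^j$. Testing the adjoint equation with $\min\{P^j,M\}$ gives

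$$
\nu\|\nabla\min\{P^j,M\}\|^2\le M\mu_b(\overline Q).
$$

Since $P^j\to P_b$ in $L^1(\sigma)$, the function $\min\{P_b,M\}$ belongs to $L^2(0,T;H^1(\Omega))$, and its restriction or trace on $\mathcal O$ is $P_b$. The same holds for $P_a$. As $p_0\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))$, the claim follows from (19). □

Because $a_0$ and $f$ are merely bounded, the theorem carries over to semilinear equations.

**Corollary 1** *Add $\mathcal N(y)$ to the left-hand side of the differential equation in (2) or (3), where $\mathcal N\in C^1(\mathbb R)$ is nondecreasing. Let $\bar u$ be a local solution of (1) in $L^2(\mathcal O)$, with state $\bar y$. Assume (H1) and (H2), and assume (H3) for the equation linearized at $\bar y$. Then $\bar u\in L^\infty(\mathcal O)$ and $\bar y\in C(\overline Q)$.*

*Proof* Since $a\le\bar y\le b$, the linearized equation has the form (2) or (3), with bounded data $a_0+\mathcal N'(\bar y)\ge0$ and $f+\mathcal N'(\bar y)\bar y-\mathcal N(\bar y)$. By Theorem 1, it suffices to show that $\bar u$ solves the corresponding convex problem.

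Let $v$ have a linearized state $y_v$ that satisfies the bounds with a margin $\delta'>0$. Then $\bar y+\epsilon(y_v-\bar y)$ has margin $\epsilon\delta'$. It solves the semilinear equation with control $\bar u+\epsilon(v-\bar u)$, up to a residual that is $o(\epsilon)$ in $L^\infty(Q)$. By monotonicity and the maximum principle, the exact state differs from it by $o(\epsilon)$ in $L^\infty(Q)$, and is therefore feasible for small $\epsilon$.

Local optimality now shows that the cost of the linearized problem has a nonnegative derivative at $\bar u$ in the direction $v-\bar u$. Taking convex combinations with $\hat u$ extends this to every feasible $v$ of that problem. □

## 4 Convergence rates of approximate problems

In this section (H1)–(H3) are assumed, and $u$ is the solution of (1). For $0\le\epsilon\le1$ put $v_\epsilon=(1-\epsilon)u+\epsilon\hat u$. By Theorem 1,

$$
\|v_\epsilon\|_\infty\le C,\qquad a+\epsilon\delta\le Sv_\epsilon\le b-\epsilon\delta,\qquad J(v_\epsilon)\le J(u)+C\epsilon. \tag{23}
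$$

### 4.1 Lavrentiev and Moreau–Yosida regularizations

**Theorem 2** *Assume (H1)–(H3), and let $d\ge1$.*

1. *In Case I, for all small $\varepsilon>0$, $J$ has a unique minimizer $u_\varepsilon$ subject to $a\le Sv+\varepsilon v\chi_{\mathcal O}\le b$ a.e. in $Q$, and*

$$
\|u_\varepsilon-u\|\le C\varepsilon^{1/2}.
$$

2. *In both cases, for $\beta\ge1$, the minimizer $u^\beta$ of $J(v)+\frac\beta2\|e(v)\|^2$ satisfies*

$$
\|u^\beta-u\|^2\le C\beta^{-\alpha/(d+2+\alpha)}.
$$

*Proof* By (23), $v_{C\varepsilon}$ satisfies the mixed constraint for a suitable $C$. Hence $u_\varepsilon$ exists, is unique, and satisfies $J(u_\varepsilon)\le J(u)+C\varepsilon$.

Let $M=\|g_b\|_\infty$. The function $(Su_\varepsilon-b-M\varepsilon)_+$ vanishes outside $\mathcal O$, on $\Gamma$ and at $t=0$. Where it is positive, we have $u_\varepsilon<-M$, and so $L(Su_\varepsilon-b)\le0$. Testing with this function shows that it vanishes identically. The lower bound is treated in the same way. Thus $\|e(u_\varepsilon)\|_\infty\le C\varepsilon$, and the first assertion follows from (22).

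For the second, let $E=\|e(u^\beta)\|$. Then $J(u^\beta)-J(u)\le-\beta E^2/2$, and (22) gives

$$
\frac\gamma4\|u^\beta-u\|^2\le C(E^\theta+E)-\frac\beta2E^2\le C\beta^{-\theta/(2-\theta)}.
$$

Finally, $\theta/(2-\theta)=\alpha/(d+2+\alpha)$. □

*Remark 1* Comparison with the controls $v_\epsilon$ is a standard device once control bounds are available; see, e.g., [18]. Theorem 1 makes it applicable to problem (1). For Moreau–Yosida rates in the elliptic case, see [14]. We do not claim that the exponents in Theorem 2 are optimal.

### 4.2 Constraints imposed at the nodes

Remark 5 of [11] raises the question of convergence when the bounds are imposed only at the mesh nodes. Theorem 1 reduces this question to error estimates for the state equation, such as the maximum norm estimates of [16].

Let $S_h:L^2(\mathcal O)\to L^2(Q)$ be a continuous affine map whose values are piecewise linear in space and piecewise constant in time. The nodal constraints read $a_h\le S_hv\le b_h$, where $a_h,b_h$ are the interpolants of $a,b$. Let $J_h$ be $J$ with $S$ replaced by $S_h$.

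**Theorem 3** *Assume (H1)–(H3). Suppose that $\|a-a_h\|_\infty+\|b-b_h\|_\infty\le\epsilon_h$ and*

$$
\|S_hv-Sv\|_{L^r(Q)}\le\epsilon_h\big(1+\|v\|_{L^r(\mathcal O)}\big)\qquad\text{for all }v\in L^r(\mathcal O),\ r\in\{2,\infty\}.
$$

*If $\epsilon_h$ is small enough, $J_h$ has a unique minimizer $u_h$ under the nodal constraints, and $\|u_h-u\|\le C\epsilon_h^{\theta/2}$.*

*Proof* By (23), $v_{C\epsilon_h}$ satisfies the nodal constraints for a suitable $C$. Thus $u_h$ exists, is unique, and satisfies $J_h(u_h)\le J(u)+C\epsilon_h$. In particular, $\|u_h\|\le C$. The assumption with $r=2$ then gives $J(u_h)\le J(u)+C\epsilon_h$ and $\|e(u_h)\|\le C\epsilon_h$. Apply (22). □

## 5 Examples

Both examples concern Case I with $\nu=\gamma=1$ and $a_0=f=\varphi=0$.

**Example 1** We show that Theorem 1 fails without (H1), in every dimension.

Let $\Omega$ be the unit ball, $z_0=(0,T)$ and $p=G(z_0,\cdot)$. For $j\ge1$, let $\omega_j$ be a ball centered at $(2^{-j},0,\dots,0)$, of radius at most $2^{-j-2}$. Put $y_j=-\mathcal G(p\chi_{\omega_j})$. Since $p\le C2^{jd}$ on $\omega_j\times(0,T)$, the radii can be taken so small that

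$$
\|p\chi_{\omega_j}\|+\|y_j\|_\infty\le8^{-j}.
$$

Set $\omega=\bigcup_j\omega_j$ and $u=-p|_{\mathcal O}\in L^2(\mathcal O)$. Its state $y=\sum_jy_j$ is continuous, and we take $y_d=y$.

Each $y_j$ solves the homogeneous heat equation for $|x|<2^{-j-1}$. Interior derivative estimates give $|\nabla y_j(z_0)|\le C4^{-j}$ and, on all of $\overline Q$,

$$
|y_j(x,t)-y_j(z_0)-\nabla y_j(z_0)\cdot x|\le C2^{-j}(|x|^2+T-t).
$$

For large $K$, the polynomial

$$
b(x,t)=y(z_0)+\sum_j\nabla y_j(z_0)\cdot x+K(|x|^2+T-t)
$$

therefore exceeds $y$ everywhere except at $z_0$, where the two agree.

The continuous function $b-y+\mathcal G\chi_{\omega_1}$ is positive on $\overline Q$. Consequently, the bounded control $\hat u=-\chi_{\omega_1}-\sum_{j\le n}p\chi_{\omega_j}$ satisfies $S\hat u<b$ for large $n$. If $a$ is a sufficiently negative constant, (H2) and (H3) hold and $u$ is feasible.

Relations (20) and (21) hold with $p_0=0$, $\mu_a=0$ and $\mu_b$ the Dirac mass at $z_0$. As $\lambda\to0$, we have $P^\lambda\to0$ in $L^2(\mathcal O)$ by dominated convergence, and $A_\lambda(b-y)(z_0)\to0$ by continuity. Hence $u$ solves (1). It is unbounded, because $p(x,T-|x|^2)\ge c|x|^{-d}$ for small $x\neq0$.

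The same construction with the single ball $\omega=\omega_1$ satisfies (H1)–(H3). Its contact set is $\{z_0\}$ and its multiplier is a Dirac mass. Thus the adjoint state in Theorem 1 need not be bounded on $Q$.

**Example 2** We show that a nodal scheme can converge to a wrong limit without (H3), within the class of problems considered in [11].

Let $\Omega=(0,1)^2$, $\omega=(1/4,3/4)^2$, $a=0$ and $b=1$. Let $y_d$ be the characteristic function of $D\times(0,T)$, where $D=(0,1/8)^2$. A small positive constant control is feasible and has lower cost than $v=0$. Hence $u\ne0$.

Take the uniform grid of size $h=2^{-j}$, $j\ge4$, and cut each square along its diagonal of slope one. We modify only the corner cell $[0,h]^2$. Put

$$
O=(0,0),\quad A=(h/2,0),\quad B=(0,h/2),\quad P=(h/8,h/8),\quad R=(h,h).
$$

Divide this cell into the triangles $OAP$, $OBP$, $APR$, $BPR$, and the two remaining triangles with vertices $A,(h,0),R$ and $B,(0,h),R$. These meshes are conforming and quasi-uniform.

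With hat functions $\psi_i$, lumped masses $m_i$ and stiffness entries $k_{il}$, the backward Euler scheme at the interior nodes reads

$$
m_i\frac{y_i^n-y_i^{n-1}}\tau+\sum_lk_{il}y_l^n=\frac1\tau\int_{(n-1)\tau}^{n\tau}\int_\omega v\psi_i\,dx\,dt,\qquad y^0=0,\qquad0\le y_i^n\le1.
$$

For distinct interior grid nodes, $k_{il}=-1$ if they are horizontal or vertical neighbors, and $k_{il}=0$ otherwise. The only interior neighbor of $P$ is $R$. Both angles opposite the edge $PR$ are obtuse, so $k_{PR}>0$.

Call an interior node *uncontrolled* if its hat function vanishes on $\omega$. Suppose that $y^{n-1}=0$ at all uncontrolled nodes. The equation at $P$ becomes

$$
(m_P/\tau+k_{PP})y_P^n+k_{PR}y_R^n=0,
$$

so nonnegativity forces $y_P^n=y_R^n=0$. If $y^n$ vanishes at an uncontrolled grid node, the equation there forces it to vanish at the four neighbors. The uncontrolled grid nodes form a connected graph, so $y^n$ vanishes at all of them.

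By induction, every feasible discrete state vanishes on $D\times(0,T)$. Hence $u_h=0$ for all these $h$ and all $\tau$, although $u\ne0$. Failure of the discrete maximum principle near the boundary is a known phenomenon [9]. Here its failure in a single cell changes the limit of the optimal controls.

## 6 Conclusion

For a thick control region, two-sided $C^2$ bounds, a sufficiently integrable target and a Slater point, the optimal $L^2$ control of problem (1) is bounded in every space dimension. This holds for subdomain control and for Neumann boundary control, with the state constraints imposed up to the control region. Under these assumptions, the classical optimality system with measures needs neither control bounds nor a dimension restriction. The same is true of the convergence of the Lavrentiev regularization for subdomain control. The proof uses the constant principal part of the operator, and it does not address merely measurable diffusion coefficients or mixed boundary conditions.
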